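# Scalable Learning for Linear-Quadratic Control of Networks without Spatial Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable learning methods for networked linear-quadratic control usually rely on sparsity or spatial decay of the dynamics. We show that it is enough to bound the *interaction strength* $\Lambda$, a root mean square of the $\ell_1$-norms of the columns of the system matrices. We assume Gaussian noise, known positive definite decoupled costs, a known stabilizing gain, and norm and stability bounds independent of the number of agents $N$. The minimax regret per agent over $T$ steps is then $\min\{T,(\Lambda T)^{2/3},\sqrt{NT}\}$, up to polylogarithmic factors and an additive constant. This rate is attained by a model-based algorithm that feeds back saturated prediction errors and does not identify the system in operator norm. If summable bounds on the couplings are known and the stabilizing gain is decentralized, each agent need only communicate, over several rounds per time step, with a random set of agents whose size depends logarithmically on $N$. We also show that $\ell_1$ cannot be replaced by any $\ell_q$ with $q>1$. Finally, for some networks with $\Lambda\le4$, computing a near-optimal static gain from data collected under white-noise inputs takes order $N$ samples.

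## I. INTRODUCTION

A learning method for a large network is scalable if the time it needs to approach the optimal cost hardly grows with the number of agents $N$. For the linear quadratic regulator (LQR), the usual route to scalability is geometric. When couplings are local or spatially exponentially decaying (SED), the optimal controller inherits a form of decay and can be truncated [2]–[4]. Olsson, Zhang, Tegling and Li [1] proved such a property for the individual Q-functions and used it to design a distributed actor-critic method. Their decay rate deteriorates with $N$, and they leave stability and sample complexity open. They also allow any distance function. This invites the question of whether distance plays any essential role in scalable learning.

Without structure, the optimal regret per agent over long horizons is of order $\sqrt{NT}$ [6]. The standard analyses first identify the system in operator norm, because that is how they certify stability [5], [6]. Even the dimension-free perturbation bound of [7] requires a small operator-norm error. Sample sizes polylogarithmic in $N$ are known for sparse systems under identifiability conditions [8], [9]. Regret bounds that scale well with $N$ are also known when the agents share a few unknown parameters and the coupling pattern is given [10], [11].

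These results do not cover heterogeneous networks with many weak, unknown couplings. Couplings of size $1/N$ cannot be estimated individually from a short trajectory. They cannot be ignored either, since together they may form a collective mode that the learned controller destabilizes.

**Contributions.** We work under Assumption 1 below, which asks for a known stabilizing gain and uniform norm bounds, and imposes no structure on the couplings.

- In Section III, we reduce control to online prediction. The model used for planning only has to be accurate in Frobenius norm, and it may be unstable.
- In Section IV, we design an algorithm with regret per agent $(\Lambda T)^{2/3}$, up to logarithms, for every network of interaction strength at most $\Lambda$. Given summable bounds on the couplings and a decentralized stabilizing gain, it runs on a sparse random communication graph.
- In Section V, we prove that this rate is optimal and that bounds on $\ell_q$-norms with $q>1$ do not suffice. We also prove that computing a static gain from off-policy white-noise data can take order $N$ samples on networks where our algorithm needs polylogarithmically many.

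Unlike the method in [1], our controller is model-based, dynamic and nonlinear. We do not analyze their actor-critic iteration.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The indices $i,j$ refer to agents, and $r,s$ to scalar coordinates. The positive constants $c,C$ depend only on the parameters $b,\tau,\rho$ of Assumption 1 and may change between lines. We write $f\lesssim g$ if $f\le C(\ln NT)^{\nu}g$ for an absolute constant $\nu$. Throughout, $N,T\ge2$.

## II. Preliminaries & Problem Setup

### A. Network LQR with Bounded Interaction Strength

Agent $i\in[N]$ has $n_i\ge1$ states and $m_i$ inputs. Let $n=\sum_in_i$, $m=\sum_im_i$ and $p=n+m$. With $z(t)=(x(t),u(t))\in\mathbb R^p$ and $\Theta=[A\ \ B]$, the dynamics and cost are
$$x(t+1)=\Theta z(t)+w(t),\qquad c(t)=x(t)^\top Sx(t)+u(t)^\top Ru(t).$$
Here $x(0)=0$, the $w(t)\sim\mathcal N(0,I)$ are independent, and $S,R$ are block-diagonal. The block $[\Theta]_{ij}$ maps the state and input of agent $j$ to the next state of agent $i$. As in [1], a matrix $F$ is *$(\tau,\rho)$-stable* if $\|F^k\|\le\tau e^{-\rho k}$ for all $k\ge0$.

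**Assumption 1.** There are constants $b,\tau\ge1$ and $\rho>0$, and a gain $K_0$, such that
$$n_i+m_i\le b,\qquad I\preceq S,R\preceq bI,\qquad \|\Theta\|,\|K_0\|\le b,$$
and $F:=A+BK_0$ is $(\tau,\rho)$-stable. The learner knows $S,R,K_0,b,\tau,\rho$.

**Definition 1 (Interaction strength).** For $X\in\mathbb R^{n\times p}$,
$$\|X\|_{\rm int}:=\Big(\frac1N\sum_{s=1}^p\Big(\sum_{r=1}^n|X_{rs}|\Big)^2\Big)^{1/2}.$$

**Remark 1.** Definition 1 involves no graph. Under Assumption 1, $\|\Theta\|_{\rm int}$ stays bounded as $N$ grows for networks of bounded degree, and for SED systems with $\max_i\sum_je^{-\gamma\,{\rm dist}(i,j)}$ bounded. The same holds for summable power laws, for arbitrary all-to-all couplings of size $O(1/N)$, and for sums of these. In every case $\|\Theta\|_{\rm int}\le b^2\sqrt N$.

Agents communicate over an undirected graph, which need not resemble the dynamics. Let $\mathcal N_i$ consist of $i$ and its neighbors, and let $d=\max_i|\mathcal N_i|$. A matrix $X$ is *local* if $[X]_{ij}=0$ for $j\notin\mathcal N_i$.

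**Problem Statement.** A learner knows $T$, does not know $\Theta$, and chooses $u(t)$ from the trajectory observed up to $x(t)$, possibly at random. Let $J(K)$ be the long-run average cost of $u=Kx$, and let $J_*$ be its minimum over all centralized gains. The goal is to minimize the regret per agent,
$$\mathcal R_T:=\frac1N\Big(\mathbb E\sum_{t=0}^{T-1}c(t)-TJ_*\Big).$$

**Remark 2.** Bounded interaction strength does not allow fast identification in operator norm. Take $A=0$ and $B=N^{-1}\mathbf 1\varsigma^\top$ with $\varsigma\in\{\pm1\}^N$. Each step observes $\varsigma$ through one scalar Gaussian channel. For any adaptive inputs with $\mathbb E\|u(t)\|^2\le N^2$, it therefore reveals $O(\ln N)$ nats. The family contains $e^{N/8}$ matrices at mutual distance at least $1$. By Fano's inequality, estimating $B$ to within $1/3$ takes order $N/\ln N$ steps.

### B. Preliminaries: The Optimal Disturbance Response

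Let $P$ be the stabilizing solution of the Riccati equation, $K_*$ the optimal gain, and $L=A+BK_*$. Then $J_*=\operatorname{tr}P$ and
$$P=S+A^\top PL,\qquad RK_*+B^\top PL=0.\tag{1}$$
For any causal input with finite second moments, completing the square gives
$$N\mathcal R_T=\sum_{t<T}\mathbb E\big\|(R+B^\top PB)^{1/2}(u(t)-K_*x(t))\big\|^2-\mathbb E\,x(T)^\top Px(T).\tag{2}$$
We write inputs as $u=K_0x+v$. The optimal controller corresponds to
$$v^*(t)=\sum_{k<t}M_k^*w(t-1-k),\qquad M_k^*:=(K_*-K_0)L^k.\tag{3}$$

## III. Control without Identification in Operator Norm

To imitate (3), a learner needs the matrices $M_k^*$ and the disturbances $w(t)$. We obtain these separately. Fix
$$h=\lceil C_0\ln(NT)\rceil,$$
where $C_0$ is sufficiently large in terms of $b,\tau,\rho$.

We first turn an estimate $X$ of $\Theta$ into response matrices. The estimate may be badly wrong in a few directions, so we plan with a gradient iteration that is stopped early. This is Landweber's regularization [14]. A related truncated series is used in [3] to prove spatial decay.

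Let $\Omega=\operatorname{diag}(S,R)$. For $y=(y_0,\dots,y_{h-1})\in\mathbb R^{ph}$, write $z_k=(x_k,u_k)=\Omega^{-1/2}y_k$ and define
$$G_Xy=(x_0,\ x_1-Xz_0,\ \dots,\ x_{h-1}-Xz_{h-2}),\qquad Ew=(w,0,\dots,0).$$
Minimizing $\|y\|^2$ subject to $G_Xy=Ew$ is the $h$-step LQR problem for the model $X$ with initial state $w$.

**Definition 2 (Planner).** Let $D\ge\max\{b,\|X\|\}$ and $\alpha=1/\lceil(1+D)^2\rceil$. Starting from $y=0$, perform $h/\alpha$ steps of
$$y\leftarrow y+\alpha G_X^\top(Ew-G_Xy).\tag{4}$$
The result is linear in $w$. Define $M_k(X)w:=u_k-K_0x_k$ for $k<h$.

**Lemma 1.** *Under Assumption 1, for all $X$ and $D$ as in Definition 2,*
$$\|M_k(X)\|\le C\sqrt h,\qquad\sum_{k<h}\|M_k(X)-M_k^*\|_F^2\le Ch^3\|X-\Theta\|_F^2+CNe^{-ch}.$$

The proof is in Appendix B. Next, let $\widehat x(t+1)$ be any prediction computed from $z(0),\dots,z(t)$. Let ${\rm sat}$ clip each coordinate to $[-\sqrt h,\sqrt h]$, and consider the controller
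$$\widehat w(t)={\rm sat}\big(x(t+1)-\widehat x(t+1)\big),\qquad v(t)=\sum_{k<h}M_k(X)\widehat w(t-1-k),\tag{5}$$
with $\widehat w(t)=0$ for $t<0$. Disturbance feedback is standard in online control [12], and saturated disturbances are used in [13] to meet input constraints. Here saturation limits the harm that a bad prediction can do.

**Theorem 2.** *Let Assumption 1 hold. Suppose the $v(t)$ are independent standard Gaussian for $t<T_1$. Suppose they follow (5) for $t\ge T_1$, where $X$ is computed from the trajectory up to $x(T_1)$. Put $e(t)=\Theta z(t)-\widehat x(t+1)$. Then $\mathbb E\|z(t)\|^2\le Ch^4N$ for all $t$, and*
$$N\mathcal R_T\lesssim N(T_1+1)+T\,\mathbb E\|X-\Theta\|_F^2+\sum_{t<T}\sum_{r=1}^n\mathbb E\min\{1,e_r(t)^2\}.\tag{6}$$

The proof is in Appendix C. The state bound holds for every model and every predictor, so stability no longer depends on identification. Moreover, each error in (6) is capped at one. A predictor that is good for the absolute loss is therefore enough, and such a predictor needs no assumption on the distribution of the closed-loop trajectory.

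## IV. Algorithm Design

For a state coordinate $r$ of agent $i$, let $\mathcal S_r$ be the set of coordinates of $z$ that belong to agents in $\mathcal N_i$. Agent $i$ runs the following two procedures for each of its state coordinates.

### A. Predictor Architecture: Distributed Disturbance Estimation

Let $\varsigma_r(t)\in\{\pm1\}$ be the sign of $x_r(t+1)-\widehat x_r(t+1)$, with ties resolved as $+1$. Define
$$V_s(t)=1+\sum_{k=0}^tz_s(k)^2,\qquad\psi_s(t)=\frac{z_s(t)}{\sqrt{V_s(t)}},$$
$$\beta_s(t)=\frac1p\prod_{k=0}^t\frac1{\cosh\psi_s(k)},\qquad Y_{rs}(t)=\sum_{k=0}^t\varsigma_r(k)z_s(k).$$
The prediction is
$$\widehat x_r(t+1)=\sum_{s\in\mathcal S_r}\beta_s(t)\sinh\!\Big(\frac{Y_{rs}(t-1)}{\sqrt{V_s(t)}}\Big)\sinh\psi_s(t).\tag{7}$$
This is a variant of the scale-invariant learners of [15], [16], and the next bound is essentially theirs. Appendix D gives a short proof.

**Lemma 3.** *For every trajectory and every $\theta$ supported on $\mathcal S_r$, with $V_s=V_s(T-1)$,*
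$$\sum_{t<T}\big(|x_r(t+1)-\widehat x_r(t+1)|-|x_r(t+1)-\theta^\top z(t)|\big)\le1+\sum_s|\theta_s|\sqrt{V_s}\,\ln(1+2p|\theta_s|V_s).$$

### B. Estimator Architecture: Distributed Model Estimation

Choose an integer $T_0\in[1,T]$. Exploration lasts for $h$ epochs of $h+T_0$ steps, so $T_1=h(h+T_0)$. The estimate $\widehat\theta$ of row $r$ starts at zero. After each epoch it is updated by
$$\widehat\theta\leftarrow{\rm Proj}\circ{\rm soft}_\lambda\big(\Pi_r(\widehat\theta+\mu g)\big),\qquad g=\frac1{T_0}\sum_t\big(x_r(t+1)-\widehat\theta^\top z(t)\big)z(t),\tag{8}$$
where the sum runs over the last $T_0$ steps of the epoch.

Here $\Pi_r$ sets the coordinates outside $\mathcal S_r$ to zero. The map ${\rm soft}_\lambda(y)=\operatorname{sign}(y)(|y|-\lambda)_+$ acts entrywise, with $\lambda=h/\sqrt{T_0}$, and ${\rm Proj}$ projects onto the Euclidean ball of radius $b+1$. The step size $\mu\le1$ is a sufficiently small constant. Let $\widehat\Theta$ collect the final rows.

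The update is iterative soft thresholding [18], and its error has the form of the ideal risk in [17]. See Appendix E for the proof.

**Lemma 4.** *Under Assumption 1, $\widehat\Theta$ is local and $\|\widehat\Theta\|\le(b+1)\sqrt{bd}$. For every local $\Theta'$ with $\|\Theta-\Theta'\|\le1$,*
$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\lesssim\sum_{r,s}\min\{(\Theta'_{rs})^2,1/T_0\}+N\|\Theta-\Theta'\|^2+N/T.$$

### C. Scalable Learning without Spatial Decay

> **Algorithm 1: Saturated Prediction-Error Control**
>
> **Require:** communication graph, gain $K_0$, horizon $T$, batch length $T_0$.
>
> 1. At every time $t$, predict with (7) and record $\widehat w(t)$ as in (5).
> 2. For $t<T_1$, apply $u(t)=K_0x(t)+v(t)$ with independent $v(t)\sim\mathcal N(0,I)$. Update $\widehat\Theta$ with (8) after each epoch.
> 3. For $t\ge T_1$, apply $u(t)=K_0x(t)+v(t)$ with $v(t)$ from (5), using $X=\widehat\Theta$ and $D=(b+1)\sqrt{bd}$.

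The matrices $M_k$ are never formed. The agents run (4) on each new $\widehat w(t)$ and store their own parts of the last $h$ plans. Multiplication by $G_X$ or $G_X^\top$ takes one exchange between neighbors. If $K_0$ is local, Algorithm 1 is thus distributed, with $O(dh)$ communication rounds per time step and polylogarithmically many numbers per message.

Our main result is the following. It is proved, together with its corollaries, in Appendix F.

**Theorem 5.** *Under Assumption 1, Algorithm 1 satisfies $\mathbb E\|z(t)\|^2\lesssim N$ for all $t$. For every local $\Theta'$ with $\|\Theta-\Theta'\|\le1$,*
$$\mathcal R_T\lesssim T_0+\frac TN\sum_{r,s}\min\Big\{(\Theta'_{rs})^2,\frac1{T_0}\Big\}+\|\Theta'\|_{\rm int}\sqrt T+T\|\Theta-\Theta'\|^2.\tag{9}$$

The algorithm does not need to know $\Theta'$. For the first consequence, define
$$\overline{\mathcal R}:=\min\{T,\ (\Lambda T)^{2/3},\ \sqrt{NT}\}.$$

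**Corollary 6.** *Let Assumption 1 hold, and let $\|\Theta\|_{\rm int}\le\Lambda$ for a known $\Lambda\ge1$. On the complete communication graph, with $T_0=\lceil\overline{\mathcal R}\rceil$, Algorithm 1 has $\mathcal R_T\lesssim\overline{\mathcal R}$.*

The excess cost per agent and step is therefore at most $\epsilon$ after $\Lambda^2/\epsilon^3$ steps, up to logarithms. No knowledge of who interacts with whom is used. If bounds on the couplings are known, all-to-all communication can also be avoided.

**Corollary 7.** *Let Assumption 1 hold with $K_0$ block-diagonal. Suppose $\|[\Theta]_{ij}\|\le W_{ij}$ for a known symmetric matrix $W$ with row sums at most $\Lambda$, where $1\le\Lambda^2\le T$. Let $\chi=C_1(\Lambda T)^{1/3}\ln(NT)$ for a sufficiently large constant $C_1$. Connect each pair $\{i,j\}$ independently with probability $\min\{1,\chi W_{ij}\}$, and take $T_0=\lceil(\Lambda T)^{2/3}\rceil$. With probability at least $1-1/T$ over the graph,*
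$$d\le C\Lambda^{4/3}T^{1/3}\ln(NT),\qquad\mathcal R_T\lesssim(\Lambda T)^{2/3}.$$

**Remark 3.** In Corollary 7, sampling takes the place of truncation. Truncating $N^{-1}\mathbf 1\mathbf 1^\top$ to $d$ entries per row leaves an operator-norm error of at least $1-d/N$, whereas a reweighted random sample is accurate. This is the sparsification idea of [19]. Sampling neighbors by interaction weight also appears in graphon mean-field reinforcement learning [20].

**Remark 4.** Theorem 5 also applies to the $\kappa$-neighborhoods of [1]. For an SED system on a grid of fixed dimension, let $\Theta'$ be its truncation at a suitable radius $\kappa=O(\ln T)$, and take $T_0=\lceil\sqrt T\rceil$. Then (9) is of order $\sqrt T$, up to logarithms and constants depending on the grid and the decay.

## V. Lower Bounds

All systems in this section satisfy Assumption 1 with $K_0=0$ and $(b,\tau,\rho)=(100,2,1/4)$, so $c$ and $C$ are absolute constants. Learners may be centralized and have unlimited computing power. The proofs are in Appendices G–I.

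**Theorem 8.** *For all $N,T,\Lambda\ge2$ and every learner, there is a system with $\|\Theta\|_{\rm int}\le\Lambda$ on which $\mathcal R_T\ge c\,\overline{\mathcal R}-7$.*

Together with Corollary 6, this gives the minimax rate. The exploration trade-off in the proof is that of [6]. The exponent $2/3$ arises for a similar reason in sparse linear bandits [21].

The systems in Theorem 8 are hard because they are difficult to estimate in Frobenius norm. The next result shows that interaction strength remains an obstacle when a good model in that norm is known in advance.

**Theorem 9.** *Let $C\ln N\le T\le cN/\ln^2N$. For every learner there is a system of scalar agents with*
$$\|\Theta-[\tfrac12I\ \ I]\|_F^2\le CT\ln^2N,\qquad\|[\Theta]_{ij}\|\le\frac{C\sqrt{T\ln^3N}}N\quad(i\ne j),$$
*on which $\mathcal R_T\ge cT$.*

**Remark 5.** Consider couplings of size at most $N^{-\vartheta}$, with $1/2<\vartheta<1$. By Theorem 9 and Corollary 6, reaching a small fixed excess cost per agent takes $N^{2-2\vartheta}$ steps in the worst case, up to logarithms. For $\vartheta\ge1/q$, all rows and columns have bounded $\ell_q$-norm. Hence no $\ell_q$ bound with $q>1$ guarantees scalable learning.

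Finally, we consider learning a static gain from off-policy data of the kind used by the critic in [1]. For a unit vector $a\in\mathbb R^N$, let
$$A=\tfrac34I,\qquad B_a=I-2aa^\top,\qquad S=\tfrac{13}8I,\qquad R=I.\tag{10}$$
Column $j$ of $B_a$ has $\ell_1$-norm at most $1+2|a_j|\sqrt N$, so $\|\Theta\|_{\rm int}\le4$. Algorithm 1 thus has $\mathcal R_T\lesssim T^{2/3}$ on this family.

**Theorem 10.** *For each $\sigma>0$ there is $c_\sigma>0$ such that the following holds for $N\ge1/c_\sigma$ and $T\le c_\sigma N$. Consider any rule that computes a gain $K$ from $T$ steps of (10) under independent inputs $u(t)\sim\mathcal N(0,\sigma^2I)$. For some $a$, with probability at least $1/2$, either $K$ is not stabilizing or $J(K)>J_*+c_\sigma N$.*

Theorem 10 does not cover methods that also collect on-policy data, as the actor in [1] does.

## VI. Conclusions and Future Work

Given a stabilizing gain and uniform norm bounds, bounded interaction strength is enough for scalable learning in network LQR, and it determines the minimax regret up to logarithms. Weak couplings need not be estimated individually, provided that their combined effect is predicted along the closed-loop trajectory.

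Our regret is averaged over the agents, and our planner uses several communication rounds per step. Guarantees for each individual agent, or with a single round, remain open. We also do not know whether a near-optimal static gain for these networks can be learned from polylogarithmically many on-policy samples.

## Appendix

### A. Auxiliary facts

**(F1)** We have $I\preceq P\preceq CI$, $\|K_*\|\le C$ and $\|L^k\|\le Ce^{-ck}$. Indeed, optimality gives $P\preceq\sum_k(F^k)^\top(S+K_0^\top RK_0)F^k\preceq CI$. The identity $P=S+K_*^\top RK_*+L^\top PL$ then bounds $K_*$ and gives $L^\top PL\preceq(1-c)P$.

**(F2)** If $Y,Y'$ are symmetric and $f$ is $\gamma$-Lipschitz on an interval containing both spectra, then $\|f(Y)-f(Y')\|_F\le\gamma\|Y-Y'\|_F$. To see this, take orthonormal eigenpairs $(\lambda_k,y_k)$ and $(\lambda'_l,y'_l)$. The squared left side is $\sum_{k,l}(f(\lambda_k)-f(\lambda'_l))^2(y_k^\top y'_l)^2$, and the same formula applies to the identity function.

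**(F3)** We use the following standard concentration bounds [23].

- A quadratic form in centered Gaussian variables with standard deviation at most $\gamma$ deviates from its mean by more than $y\gamma$ with probability at most $2e^{-cy}$, for $y\ge1$.
- The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+y$ of $\sqrt k$ with probability at least $1-2e^{-y^2/2}$.
- There is an absolute integer $C_2\ge2$ such that each of the following has probability at least $0.95$. A $k\times k$ matrix of independent uniform signs has norm at most $C_2\sqrt k$. A complex $k\times l$ matrix with $k\ge C_2l$ and independent standard Gaussian real and imaginary parts has smallest singular value at least $1$.
- If $o$ is uniform on the unit sphere of $\mathbb R^k$ and $\Pi$ is an orthogonal projection of rank $l$, then $\|\Pi o\|^2\le C(l+y)/k$ with probability at least $1-e^{-y}$, for $y\ge1$.

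**(F4)** (Matrix Bernstein [24].) Let $Z_k$ be independent centered $n\times p$ matrices with $\|Z_k\|\le\gamma$. Suppose $\|\sum\mathbb EZ_kZ_k^\top\|$ and $\|\sum\mathbb EZ_k^\top Z_k\|$ are at most $\omega$. Then
$$\Pr\Big(\Big\|\sum Z_k\Big\|\ge\varepsilon\Big)\le(n+p)\exp\Big(-\frac{\varepsilon^2}{2\omega+2\gamma\varepsilon/3}\Big).$$

**(F5)** (Brascamp–Lieb [25].) A density proportional to $e^{-f}$ on a convex domain, with $\nabla^2f\succeq\gamma I\succ0$, has covariance at most $I/\gamma$.

### B. Proof of Lemma 1

Since $\Omega\succeq I$, both $\|G_X\|$ and $\|G_\Theta\|$ are at most $1+D\le\alpha^{-1/2}$. The iteration (4) returns $\Gamma_XEw$, where
$$\Gamma_X=\alpha G_X^\top\sum_{k<h/\alpha}(I-\alpha G_XG_X^\top)^k.$$
This is the upper right block of $f\left(\begin{smallmatrix}0&G_X^\top\\G_X&0\end{smallmatrix}\right)$ for the odd polynomial
$$f(\zeta)=\frac{1-(1-\alpha\zeta^2)^{h/\alpha}}{\zeta}.$$
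For $|\zeta|\le\alpha^{-1/2}$, we have $0\le f(\zeta)/\zeta\le h$ and $|f(\zeta)|\le1/|\zeta|$. Thus $|f|\le\sqrt h$. Also $f'(\zeta)=2h(1-\alpha\zeta^2)^{h/\alpha-1}-f(\zeta)/\zeta$, so $|f'|\le2h$. By (F2),
$$\|\Gamma_X\|\le\sqrt h,\qquad\|\Gamma_X-\Gamma_\Theta\|_F\le2h\|G_X-G_\Theta\|_F\le2h^{3/2}\|X-\Theta\|_F.\tag{11}$$

Now let $G=G_\Theta$. For any $\xi$, the equation $Gy=\xi$ is solved by $x_0=\xi_0$, $x_k=Fx_{k-1}+\xi_k$ and $u_k=K_0x_k$. This solution has $\|y\|\le C\|\xi\|$, so $GG^\top\succeq cI$. With $G^\dagger$ the pseudo-inverse,
$$\|\Gamma_\Theta-G^\dagger\|=\|G^\dagger(I-\alpha GG^\top)^{h/\alpha}\|\le Ce^{-ch}.$$

Let $y^*$ correspond to $z_k^*=(L^kw,K_*L^kw)$, so that $Gy^*=Ew$. Put $\pi_k=PL^kw$. By (1),
$$\Omega z_k^*=(\pi_k,0)-\Theta^\top\pi_{k+1}.$$
Hence $y^*$ differs from $G^\top(\pi_0,\dots,\pi_{h-1})$ only in its last block, by a vector of norm at most $\|\Theta^\top\pi_h\|\le Ce^{-ch}\|w\|$. Since $G^\dagger Ew=G^\dagger Gy^*$ is the projection of $y^*$ onto the range of $G^\top$, we obtain
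$$\|\Gamma_\Theta Ew-y^*\|\le Ce^{-ch}\|w\|.$$
The corresponding matrix has $n\le bN$ columns, so its squared Frobenius norm is at most $CNe^{-ch}$. Finally, the map $y\mapsto(u_k-K_0x_k)_k$ has norm at most $C$ and sends $y^*$ to $(M_k^*w)_k$. Combining this with (11) proves both claims. ∎

### C. Proof of Theorem 2

For $t\ge T_1$, Lemma 1 and saturation give $\|v(t)\|\le h\cdot C\sqrt h\cdot\sqrt{hn}$. Thus $\mathbb E\|v(t)\|^2\le Ch^4N$ for every $t$. The bound on $z(t)$ follows from $x(t+1)=Fx(t)+Bv(t)+w(t)$ and the stability of $F$.

Let $x^*$ be the optimal trajectory under the same noise. Then
$$x(t)-x^*(t)=\sum_{k<t}F^kB(v-v^*)(t-1-k),$$
$$u-K_*x=(v-v^*)+(K_0-K_*)(x-x^*).$$
Young's convolution inequality, (F1) and (2) give
$$N\mathcal R_T\le C\sum_{t<T}\mathbb E\|v(t)-v^*(t)\|^2.$$
The times $t<T_1+h$ contribute $\lesssim N(T_1+1)$. For later times, abbreviate $M_k=M_k(X)$ and write
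$$v(t)-v^*(t)=\sum_{k<h}M_k(\widehat w-w)(t-1-k)+\sum_{k<h}(M_k-M_k^*)w(t-1-k)-\sum_{h\le k<t}M_k^*w(t-1-k).$$

The third sum has second moment at most $CNe^{-ch}$. The disturbances in the second sum are independent of $X$. Its second moment is therefore $\mathbb E\sum_k\|M_k-M_k^*\|_F^2$, which Lemma 1 bounds.

The squared norms of the first sum add up over $t$ to at most $Ch^3\sum_{t<T}\|\widehat w(t)-w(t)\|^2$. Since $\widehat w={\rm sat}(w+e)$,
$$|\widehat w_r-w_r|\le\min\{|e_r|,2\sqrt h\}+(|w_r|-\sqrt h)_+.$$
It follows that
$$\mathbb E(\widehat w_r-w_r)^2\le8h\,\mathbb E\min\{1,e_r^2\}+2e^{-h/2}.$$
For large $C_0$, the exponentially small terms sum to at most $CN$. This proves (6). ∎

### D. Proof of Lemma 3

Fix $r$, and let $\widehat x_{rs}(t+1)$ be the summand with index $s$ in (7). Define
$$\Phi_s(t)=\beta_s(t)\cosh\big(Y_{rs}(t)/\sqrt{V_s(t)}\big),\qquad\Phi_s(-1)=1/p.$$
The addition formula for $\cosh$ and the monotonicity of $V_s$ give
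$$\Phi_s(t)=\beta_s(t-1)\cosh\frac{Y_{rs}(t-1)}{\sqrt{V_s(t)}}+\varsigma_r(t)\widehat x_{rs}(t+1)\le\Phi_s(t-1)+\varsigma_r(t)\widehat x_{rs}(t+1).$$
The loss difference at time $t$ is at most $\varsigma_r(t)\big(\theta^\top z(t)-\widehat x_r(t+1)\big)$. Its sum over $t$ is therefore at most
$$\sum_{s\in\mathcal S_r}\Big(\theta_sY_{rs}(T-1)-\Phi_s(T-1)+\frac1p\Big).$$
Since $\cosh\psi\le e^{\psi^2/2}$ and $\sum_t\psi_s(t)^2\le\ln V_s$, we have $\beta_s(T-1)\ge1/(p\sqrt{V_s})$. With $y=|Y_{rs}(T-1)|/\sqrt{V_s}$, the first two terms are at most
$$|\theta_s|\sqrt{V_s}\,y-\frac{e^y}{2p\sqrt{V_s}}\le|\theta_s|\sqrt{V_s}\,\ln(1+2p|\theta_s|V_s),$$
as one sees by maximizing over $y$. ∎

### E. Proof of Lemma 4

Each row of $\widehat\Theta$ has norm at most $b+1$ and support in $\mathcal S_r$. Each coordinate lies in at most $bd$ of these sets. This gives the norm bound.

*Concentration.* Fix a row $\theta$ of $\Theta$ and an epoch starting at $t_0$. Write
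$$z(t)=z^0(t)+\begin{pmatrix}I\\K_0\end{pmatrix}F^{t-t_0}x(t_0).$$
Within the epoch, $(z^0,w)$ is a centered Gaussian process independent of $x(t_0)$ and of the current $\widehat\theta$. Its covariances at lag $k$ have norm at most $Ce^{-\rho k}$. For $t>t_0$, the covariance of $z^0(t)$ lies between $cI$ and $CI$, because the state contains the fresh noise $w(t-1)$ and the input contains the fresh noise $v(t)$. Let $\Sigma$ be the average of these covariances over the last $T_0$ steps. We take $\mu$ small enough that $\mu\Sigma\preceq I$.

Let $g^0$ be the vector $g$ of (8) computed along $z^0$. Given $\widehat\theta$, it has mean $\Sigma(\theta-\widehat\theta)$. Each of its coordinates is a Gaussian quadratic form, with variance at most $C/T_0$ by Isserlis' formula. The first $h$ steps of the epoch are discarded, so Cauchy–Schwarz gives $\mathbb E\|g-g^0\|\le CNe^{-\rho h}$.

By (F3) and Markov's inequality, a given coordinate of $g-\Sigma(\theta-\widehat\theta)$ exceeds $\lambda$ in absolute value with probability at most $2e^{-ch}+CN\sqrt Te^{-\rho h}$. There are $hnp$ such events in total. For large $C_0$, none occurs with probability at least $1-1/T$. We work on this event.

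*Contraction.* Let $\theta'$ be the corresponding row of $\Theta'$, and put $y=\Pi_r(\widehat\theta+\mu\Sigma(\theta-\widehat\theta))$. Then
$$y-\theta'=\Pi_r(I-\mu\Sigma)(\widehat\theta-\theta')+\mu\Pi_r\Sigma(\theta-\theta').$$
For $|\xi|\le\lambda$, the number ${\rm soft}_\lambda(y_s+\xi)$ lies between $0$ and $y_s$, and within $2\lambda$ of $y_s$. Hence
$$|{\rm soft}_\lambda(y_s+\xi)-\theta'_s|\le|y_s-\theta'_s|+\min\{|\theta'_s|,2\lambda\}.$$
The projection does not increase the distance to $\theta'$, since $\|\theta'\|\le b+1$. The new iterate therefore satisfies
$$\|\widehat\theta^+-\theta'\|\le(1-c)\|\widehat\theta-\theta'\|+\|\theta-\theta'\|+\Big(\sum_s\min\{(\theta'_s)^2,4\lambda^2\}\Big)^{1/2}.$$
Iterate $h$ times, square, sum over the rows, and use $\|\Theta-\Theta'\|_F^2\le n\|\Theta-\Theta'\|^2$. This gives the claimed bound on the good event. On its complement $\|\widehat\Theta-\Theta\|_F^2\le CN$, which contributes at most $CN/T$. ∎

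### F. Proof of the main results: Theorem 5 and Corollaries 6 and 7

*Proof of Theorem 5.* By Theorem 2 and Lemma 4, it remains to bound the last sum in (6). For a standard Gaussian scalar $\xi$, let
$$\phi(y)=\mathbb E|\xi+y|-\mathbb E|\xi|.$$
Then $\phi(0)=\phi'(0)=0$, and $\phi''$ is twice the Gaussian density. Hence $c\min\{1,y^2\}\le\phi(y)\le y^2/2$.

Apply Lemma 3 to each row of $\Theta'$ and take expectations. Since $w(t)$ is independent of $z(t)$ and $\widehat x(t+1)$,
$$\sum_{t,r}\mathbb E\phi(e_r(t))\le\frac12\sum_t\mathbb E\|(\Theta-\Theta')z(t)\|^2+n+\mathbb E\Big[\ln(3+CpV)\sum_{r,s}|\Theta'_{rs}|\sqrt{V_s}\Big],$$
where $V=\sum_sV_s$. By the state bound in Theorem 2, the first term is $\lesssim NT\|\Theta-\Theta'\|^2$, and $\mathbb EV\lesssim NT$. By Cauchy–Schwarz,
$$\sum_{r,s}|\Theta'_{rs}|\sqrt{V_s}\le\|\Theta'\|_{\rm int}\sqrt{NV}.$$
Since $\ln^2$ is concave on $[3,\infty)$,
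$$\mathbb E\big[\sqrt V\ln(3+CpV)\big]\le\sqrt{\mathbb EV}\,\ln(3+Cp\,\mathbb EV)\lesssim\sqrt{NT}.$$
The last sum in (6) is thus $\lesssim N\big(1+\|\Theta'\|_{\rm int}\sqrt T+T\|\Theta-\Theta'\|^2\big)$, and (9) follows. ∎

*Proof of Corollary 6.* If $\overline{\mathcal R}=T$, the state bound suffices. Otherwise take $\Theta'=\Theta$. For any $\Theta'$,
$$\frac1N\sum_{r,s}\min\Big\{(\Theta'_{rs})^2,\frac1{T_0}\Big\}\le C\min\Big\{\frac{\|\Theta'\|_{\rm int}}{\sqrt{T_0}},\frac N{T_0}\Big\}.\tag{12}$$
If $\overline{\mathcal R}=(\Lambda T)^{2/3}$, use the first bound in (12). In this case $\Lambda^2\le T$, so $\Lambda\sqrt T\le\overline{\mathcal R}$. If $\overline{\mathcal R}=\sqrt{NT}$, use the second bound and $\|\Theta\|_{\rm int}\le b^2\sqrt N$. ∎

*Proof of Corollary 7.* Let $\pi_{ij}$ be the edge probabilities. Define $\Theta'$ by keeping the diagonal blocks of $\Theta$, putting $[\Theta']_{ij}=[\Theta]_{ij}/\pi_{ij}$ on edges, and putting zero elsewhere.

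Then $\Theta'-\Theta$ is a sum of independent centered matrices, one for each pair with $0<\pi_{ij}<1$. Each has norm at most $1/\chi$. Both variance matrices in (F4) are block-diagonal, with norm at most $\max_i\sum_jW_{ij}/\chi\le\Lambda/\chi$. For $\varepsilon=(\Lambda^2/T)^{1/6}\le1$, we get
$$\Pr(\|\Theta'-\Theta\|\ge\varepsilon)\le(n+p)e^{-3\chi\varepsilon^2/(8\Lambda)}=(n+p)(NT)^{-3C_1/8}.$$
By the Chernoff bound, all degrees are at most $2\chi\Lambda$, except with probability $Ne^{-\chi\Lambda/3}$. For large $C_1$, these two failure probabilities sum to at most $1/T$.

Outside these events, $\sum_i\|[\Theta']_{ij}\|\le\Lambda+2\chi\Lambda/\chi=3\Lambda$ for every $j$, so $\|\Theta'\|_{\rm int}\le C\Lambda$. Since $T\varepsilon^2=(\Lambda T)^{2/3}$, the claim follows from (9) and (12). ∎

### G. Proof of Theorem 8

Give each agent two states and one input. Let $S=R=I$, $x=(g,y)\in\mathbb R^N\times\mathbb R^N$, and
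$$g(t+1)=w^1(t),\qquad y(t+1)=g(t)+\Delta u(t)+w^2(t).$$
Put $k=\lfloor\min\{T,\Lambda^{4/3}T^{1/3},N\}\rfloor$, $l=\lfloor N/k\rfloor$ and $\lambda=(kT)^{-1/4}/C_2$. Let $\Delta$ have $l$ independent diagonal blocks of size $k\times k$, and zeros elsewhere. Each block has uniform $\pm\lambda$ entries, conditioned on having norm at most $C_2\sqrt k\lambda$.

Then $\|\Delta\|\le1$ and $k\lambda\le\Lambda/2$, so $\|\Theta\|_{\rm int}^2\le1+\Lambda^2/4\le\Lambda^2$. The optimal input minimizes $\|u\|^2+\|g+\Delta u\|^2$. Hence
$$J_*=2N+\operatorname{tr}(I+\Delta\Delta^\top)^{-1}\le3N-\tfrac12lk^2\lambda^2.$$

From now on, expectations include the prior. Let $U=\sum_{t\le T-2}\mathbb E\|u(t)\|^2$, which we may assume is finite. Let $\bar\Delta(t)$ be the posterior mean of $\Delta$ when $u(t)$ is chosen. For $t\ge1$, the vector $g(t)$ is standard Gaussian and independent of $\bar\Delta(t)$. Therefore
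$$\mathbb E\big[\|u(t)\|^2+\|x(t+1)\|^2\big]\ge3N+\mathbb E\big[\|u(t)\|^2+2g(t)^\top\bar\Delta(t)u(t)\big]\ge3N+\tfrac12\mathbb E\|u(t)\|^2-2\mathbb E\|\bar\Delta(t)\|_F^2.$$
Sum over $1\le t\le T-2$ and add the cost of $u(0)$. The regret averaged over the prior satisfies
$$N\,\mathbb E\mathcal R_T\ge\frac U2+\sum_{t=1}^{T-2}\Big(\tfrac12lk^2\lambda^2-2\mathbb E\|\bar\Delta(t)\|_F^2\Big)-6N.\tag{13}$$

By subadditivity of entropy and Pinsker's inequality, $\|\bar\Delta(t)\|_F^2$ is at most $2\lambda^2$ times the relative entropy of the posterior with respect to unconditioned uniform signs. The expectation of this relative entropy is a sum of two terms.

The first is the relative entropy of the prior, which is at most $l\ln(1/0.95)\le l/16$. The second is the mutual information between $\Delta$ and the data. Comparing with the system $\Delta=0$ bounds it by $\frac12\sum_{t\le T-2}\mathbb E\|\Delta u(t)\|^2\le\frac12C_2^2k\lambda^2U$. Thus
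$$2\mathbb E\|\bar\Delta(t)\|_F^2\le\frac{l\lambda^2}4+2C_2^2k\lambda^4U\le\frac{lk^2\lambda^2}4+\frac U{2T}.$$
Substituting in (13) and using $lk\ge N/2$ gives
$$\mathbb E\mathcal R_T\ge\frac{(T-2)k\lambda^2}8-6\ge c\sqrt{kT}-7\ge c\,\overline{\mathcal R}-7.\qquad∎$$

### H. Proof of Theorem 9

*The systems.* Let $l=\lceil\log_2N\rceil+1$ and $k=2C_2Tl$. Decompose $\mathbb R^N$ orthogonally as $\mathcal H_0\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_l$, and identify each of the layers $\mathcal H_1,\dots,\mathcal H_l$ with $\mathbb C^k$. Their total real dimension is $N_1=2kl\le CT\ln^2N$. By the choice of $c$, we may make $N_1/N$ as small as we like.

Let $Z$ shift each layer to the next one, and let it vanish on $\mathcal H_l$ and $\mathcal H_0$. With $\mathrm i$ the imaginary unit, define the real-linear maps
$$\widetilde A=\tfrac12I+\tfrac14Z,\qquad\widetilde B=I+96\,\mathrm iZ.$$
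Take $A=O\widetilde AO^\top$ and $B=O\widetilde BO^\top$ for a Haar orthogonal matrix $O$. Let $S=\frac{11}6I$ and $R=I$.

The Frobenius bound holds for every $O$. For the entries, let $o_i$ be the rows of $O$. Given $o_j$, the row $o_i$ is uniform on the unit sphere of $o_j^\perp$. By (F3), with probability at least $0.9$,
$$|o_i^\top Zo_j|\le C\|Zo_j\|\sqrt{\ln N/N}\le C\sqrt{N_1\ln N}/N\qquad\text{for all }i\ne j,$$
and the same holds for $\mathrm iZ$. Call such $O$ *admissible*.

*A lower bound on the cost.* Write $\tilde x=O^\top x$, and likewise $\tilde u$ and $\tilde w$. Let superscripts denote components in the decomposition. On $\mathcal H_0$ the system is decoupled, with Riccati solution $2I$ and optimal gain $-\frac13I$. Put $\delta(t)=\tilde u^0(t)+\frac13\tilde x^0(t)$. By (2), the total excess cost on $\mathcal H_0$ is
$$3\sum_{t<T}\mathbb E\|\delta(t)\|^2-2\mathbb E\|\tilde x^0(T)\|^2.$$
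Here $\tilde x^0(t+1)=\frac16\tilde x^0(t)+\delta(t)+\tilde w^0(t)$. Cauchy–Schwarz gives
$$\mathbb E\|\tilde x^0(T)\|^2\le\tfrac{36}{35}\Big(\tfrac65\sum_{t<T}\mathbb E\|\delta(t)\|^2+6N\Big).$$
The optimal cost on the remaining layers is at most $CN_1$ per step. Thus, for every fixed $O$,
$$N\mathcal R_T\ge\mathbb E[\Xi\mid O]-13N-CTN_1,\qquad\Xi:=\sum_{t<T}\Big(\tfrac12\|\delta(t)\|^2+\|\tilde x^l(t)\|^2\Big).\tag{14}$$

*Reduction to spans.* We use rotational invariance, in the spirit of the block Krylov reduction of [22]. The noise $\tilde w$ is standard Gaussian and independent of $O$. The matrix $O$ enters the trajectory only through the successive products $x(t)=O\tilde x(t)$ and $\tilde u(t)=O^\top u(t)$. Given the products revealed so far, $O$ is a uniform isometry between the orthogonal complements of the revealed vectors on its two sides.

Consequently, the component of $\tilde u(t)$ orthogonal to $\tilde x(0),\dots,\tilde x(t),\tilde u(0),\dots,\tilde u(t-1)$ has a uniform direction. We may generate this direction by projecting a fresh standard Gaussian vector $\eta(t)$. By induction, there are random real numbers $\kappa_t$ with
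$$\tilde u(t)-\kappa_t\tilde x(t)\in\operatorname{span}_{\mathbb R}\{\tilde x(0),\dots,\tilde x(t-1),\eta(0),\dots,\eta(t)\}.$$
A second induction, using the dynamics, gives
$$\tilde x(t)=\sum_{t'<t}\big(f_{t,t'}(Z)\tilde w(t')+g_{t,t'}(Z)\eta(t')\big)$$
for random complex polynomials with real constant terms. The degree of $f_{t,t'}$ is at most $t-1-t'$, and its coefficient of that degree is
$$\prod_{t'<t''<t}\big(\tfrac14+96\,\mathrm i\kappa_{t''}\big).$$
Indeed, earlier states in the input contribute only terms of lower degree.

*A dichotomy.* The components of the $\tilde w(t)$ and $\eta(t)$, $t<T$, in the $l$ layers form $2Tl$ independent Gaussian vectors in $\mathbb C^k$. Their components in $\mathcal H_0$ form $2T$ independent Gaussian vectors. By (F3), with probability at least $0.9$ these two families have smallest singular values at least $1$ and $\sqrt N/2$, respectively. These bounds hold for all coefficient vectors, including random ones.

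On this event, read off the coefficient of $\tilde w^1(t-l)$ in $\tilde x^l(t)$ and the coefficient of $\tilde w^0(t-1)$ in $\delta(t)$. We obtain
$$\|\tilde x^l(t)\|\ge\prod_{t'=t-l+1}^{t-1}\big|\tfrac14+96\,\mathrm i\kappa_{t'}\big|\quad(t\ge l),\qquad\|\delta(t)\|^2\ge\frac N4\Big(\kappa_t+\frac13\Big)^2\quad(t\ge1).$$
Split $\{1,\dots,T-2\}$ into windows of length $l-1$, discarding a remainder.

- Suppose $|\kappa_t|\ge1/6$ for at least half of the times in some window. Those factors are at least $16$ and the others at least $1/4$. The product is then at least $2^{l-1}\ge N$, so $\Xi\ge N^2\ge NT$.
- Otherwise, at least half of the times in every window have $\|\delta(t)\|^2\ge N/144$. Since $T\ge C\ln N$, this gives $\Xi\ge cNT$.

With probability at least $0.8$, the matrix $O$ is admissible and $\Xi\ge cNT$. Some admissible $O$ therefore has $\mathbb E[\Xi\mid O]\ge0.8\,cNT$. The claim follows from (14), because $T$ is large and $N_1/N$ is small. ∎

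### I. Proof of Theorem 10

For (10), we have $P=2I$, $K_*=-\frac12B_a$ and $L=\frac14I$. Say that $K$ is *good for $a$* if it is stabilizing and $J(K)\le J_*+c_\sigma N$. In that case put $L_a=A+B_aK$ and
$$\Psi_a=\sum_{t\ge0}(L_a^t)^\top(K+\tfrac12B_a)^\top(K+\tfrac12B_a)L_a^t.$$
By (2), $3\operatorname{tr}\Psi_a=J(K)-J_*\le c_\sigma N$.

*Step 1: a gain cannot be good for two unrelated vectors.* Suppose $K$ is good for $a$ and $a'$, and
$$(a^\top a')^2,\quad a^\top\Psi_{a'}a,\quad a'^\top\Psi_aa'\ \le10^{-4}.\tag{15}$$
For $\zeta\in[13/12,3/2]$, define
$$H_a=K(\zeta I-L_a)^{-1},\qquad D_a=(K+\tfrac12B_a)(\zeta I-L_a)^{-1},\qquad\gamma=\frac2{4\zeta-1}.$$
As $\zeta$ varies, $\gamma$ covers $[0.4,0.6]$. From $L_a=\frac14I+B_a(K+\frac12B_a)$ and $B_a^2=I$, we get
$$H_a=-\gamma B_a+(1-\gamma)D_a.$$
Expanding the resolvent and using Cauchy–Schwarz gives $\|D_ay\|^2\le y^\top\Psi_ay/(\zeta^2-1)$ for all $y$. Hence (15) implies
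$$\|H_{a'}a+\gamma a\|\le0.03,\qquad\|H_aa'+\gamma a'\|\le0.03.\tag{16}$$
The resolvent identity reads $H_a-H_{a'}=2H_a(a'a'^\top-aa^\top)H_{a'}$. Applied to $a$, it gives
$$(1+2a^\top H_{a'}a)\,H_aa=H_{a'}a+2(a'^\top H_{a'}a)\,H_aa'.$$
By (16), the scalar on the left is within $0.06$ of $1-2\gamma$. It is continuous and changes sign, so it vanishes for some $\zeta$. But the right side has norm at least $0.37-2(0.04)(0.63)>0$. This contradiction shows that (15) is impossible.

*Step 2: the posterior is spread out.* Draw $a$ uniformly from the unit sphere. The data are equivalent to the inputs together with
$$\xi(t)=x(t+1)-\tfrac34x(t)-u(t)=w(t)-2aa^\top u(t).$$
The likelihood is proportional to $e^{f(a)}$, where
$$f(a)=-2\sum_{t<T}\big((a^\top\xi(t))(a^\top u(t))+(a^\top u(t))^2\big).$$
Let $Z$ be the $N\times2T$ matrix with columns $\xi(t)$ and $u(t)/\sigma$. Then $\nabla^2f\preceq\omega ZZ^\top$, where
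$$\omega=2\sigma\sqrt{1+\sigma^2}-2\sigma^2<1$$
is the largest eigenvalue of $\left(\begin{smallmatrix}0&-2\sigma\\-2\sigma&-4\sigma^2\end{smallmatrix}\right)$.

The matrix $Z$ is a standard Gaussian matrix plus a rank-one matrix whose squared norm has mean $4\sigma^2T$. By (F3) and Markov's inequality, $\|Z\|\le\sqrt N+C_\sigma\sqrt T$ with probability at least $0.9$. Here $C_\sigma$ depends only on $\sigma$. Call such data *regular*.

Let $y$ be the projection of $a$ onto the column space of $Z$, which almost surely has dimension $2T$. The posterior density of $y$ on the unit ball is even and proportional to
$$(1-\|y\|^2)^{(N-2T-2)/2}e^{f(y)}.$$
For regular data and small $c_\sigma$, its negative logarithm has Hessian at least
$$(N-2T-2-\omega\|Z\|^2)I\succeq\tfrac12(1-\omega)NI.$$
Given $y$, the vector $a-y$ is uniform on a sphere in the orthogonal complement. Together with (F5), this yields
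$$\mathbb E[aa^\top\mid\text{data}]\preceq(C_\sigma/N)I.\tag{17}$$

*Step 3: conclusion.* Suppose the rule returns a good gain with probability greater than $1/2$ for every $a$. Then, for some regular data and some value of the rule's randomness, the returned $K$ is good with posterior probability at least $0.4$. Draw $a$ and $a'$ independently from this posterior. With probability at least $0.16$, the gain is good for both.

By (17) and the trace bound on $\Psi_a$, each quantity in (15), restricted to this event, has expectation at most $C_\sigma c_\sigma$. For small $c_\sigma$, Markov's inequality leaves positive probability that $K$ is good for both vectors and (15) holds. This contradicts Step 1. ∎
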